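\documentclass[onecolumn,journal]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm,bm,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{An Entropy Law for XOR and Composite Delivery under Random Cache Placement with Subexponential File Size}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The theory of decentralized coded caching with nonuniform popularity has been developed for files of unbounded length. In this paper, $K$ users request among $N\ge K$ files of $F$ bits according to an arbitrary popularity $\bm p$. Each user independently caches a uniformly random fraction $q_i$ of file $i$, within a memory of $M$ files. Let $M/N$ be fixed and let $K\to\infty$ with $\ln K=o(F)$ and $\ln F=o(K)$. We show that the least average rate over all such placements and all XOR cooperative deliveries is $K(\HH+o(1))/\ln(KF)$, where $\HH=\min_{\bm q}\sum_ip_i(1-q_i)\ln(1/q_i)$. When all $p_i\le1/M$, $\HH$ is within $2/e$ of the Shannon entropy of $\bm p$ minus $\ln M$. If also $K=o(M)$, the same rate is optimal among all composite coding deliveries, which may be nonlinear, may subdivide packets, and may let users decode unwanted data. The minimizing allocation is explicit and depends on neither $K$ nor $F$. Within these families, square-root allocation and allocations with boundedly many groups can lose an arbitrarily large factor when $M/N$ is small. Deliveries outside the composite family, such as general linear codes, are not covered.
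\end{abstract}

\section{Introduction}

A server can relieve a congested link by storing content at its users in advance. Maddah-Ali and Niesen \cite{MN14} showed that the stored content also allows one coded transmission to serve many different requests. This gain survives when users fill their caches at random and without coordination \cite{MN15}.

Yan, Tang and Chen \cite{YTC} formulated the resulting design problem in terms of two families. A \emph{cache allocation placement} chooses the fraction of each file to be cached at random. An \emph{XOR cooperative delivery} chooses which bits to combine. They derived a lower bound, minimized it to obtain an essentially square-root allocation, and proposed greedy deliveries. Their main interest was the range $F\ll2^K$, where $F$ is the file size and $K$ is the number of users, and their evidence in this range came from simulation. The existing theory leaves two gaps there:
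\begin{enumerate}
\item The optimality results for nonuniform popularity \cite{NM17,Ji,ZLW} take $F\to\infty$, and the bound in \cite{YTC} does not involve $F$. They do not say how memory should be divided when the file size limits the coding gain.
\item The finite-length converse in \cite{Shan} concerns equal caching probabilities and clique covers. It leaves open whether MDS codes, random binning, or the decoding of overheard data can do better.
\end{enumerate}

In this paper, we solve the design problem of \cite{YTC} to first order for subexponential file sizes. Let there be $N\ge K$ files, a memory of $M$ files, and an arbitrary popularity $\bm p$. Under conditions (C1)--(C3) of Section \ref{sec:prob}, which for fixed $M/N$ say only that $\ln K=o(F)$ and $\ln F=o(K)$, the optimal average rate as $K\to\infty$ is
\begin{equation}\label{eq:law}
\frac{K}{\ln(KF)}\Big((1+o(1))\,\HH(\bm p,M)+o(1)\Big),\qquad
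\HH(\bm p,M)=\min_{\substack{0<q_i\le1\\ \sum_iq_i\le M}}\ \sum_{i=1}^Np_i(1-q_i)\ln\frac1{q_i}.
\end{equation}
If $K=o(M)$, we show that \eqref{eq:law} remains optimal over the much larger family of composite coding deliveries \cite{Arb,Liu}. To our knowledge, this is new even for uniform popularity.

The quantity $\HH$ is a form of entropy, and its minimizer gives unpopular files memory approximately in proportion to their popularity. For fixed $M/N$ and a slightly modified minimizer, the rate \eqref{eq:law} is attained by the set centered greedy delivery of \cite{YTC} when $\ln F=K^{o(1)}$. It is attained by a new polynomial-time delivery when $F$ is superpolynomial in $K$. All optimality statements are relative to the stated families. We do not prove a converse for arbitrary deliveries or for other placements.

Section \ref{sec:prob} gives the model and background. Section \ref{sec:lb} derives the lower bounds. Sections \ref{sec:place} and \ref{sec:del} present the placement and the deliveries, and establish \eqref{eq:law}. Section \ref{sec:cmp} compares with known placements, and Section \ref{sec:con} concludes.

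\textbf{Notations:} Entropy is measured in nats, $H(\bm p)=\sum_ip_i\ln(1/p_i)$, and $\ln^+x=\max\{\ln x,0\}$. We write
\[
\Lambda=\ln(KF),\qquad\rho=\frac NM,\qquad\phi(q)=(1-q)\ln\frac1q,\qquad\Phi(\bm q)=\sum_ip_i\phi(q_i).
\]

\section{Problem Setting and Background}\label{sec:prob}
\subsection{Problem Setting}

A server holds $N\ge K$ files of $F$ bits each and reaches $K$ users over an error-free shared link. User $k$ requests file $d_k$. The requests are independent of each other and of the caches, with $\mathbb P(d_k=i)=p_i>0$. The server knows the caches and $\bm d=(d_1,\dots,d_K)$, and broadcasts $RF$ bits. As in \cite{YTC}, the performance measure is $\E[R]$, and the description of the code is not charged.

\textbf{Placement:} Let $0<M<N$. An \emph{allocation} is a vector $\bm q\in[0,1]^N$ with $\sum_iq_i\le M$ and all $q_iF$ integers. Independently for every pair $(k,i)$, user $k$ caches a uniformly random set of $q_iF$ bits of file $i$. Let $Z_k$ be the set of all bits cached by user $k$.

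\textbf{Delivery:} A \emph{demand} is a pair $(k,b)$, where $b$ is a bit of file $d_k$ and $b\notin Z_k$.

\begin{definition}[\cite{YTC}]
A \emph{clique} is a set of demands of distinct users in which each user caches the bits of all the others. An \emph{XOR cooperative delivery} covers the demands by cliques and sends the XOR of the bits of each clique.
\end{definition}

For the second family, each ``bit'' may be an arbitrarily long packet over any finite alphabet, and lengths are measured in packets.

\begin{definition}\label{def:comp}
A \emph{composite delivery} cuts each packet $b$ into finitely many layers $\tau$, of lengths $r_b^\tau\ge0$ with $\sum_\tau r_b^\tau=1$. For each layer $\tau$ and each set $J$ of packets, it forms a message $X_J^\tau$ of length $\ell_J^\tau\ge0$. This message is an arbitrary function of the layer-$\tau$ pieces of the packets in $J$. For every user $k$, we require:
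\begin{enumerate}
\item[(D1)] For each $\tau$ there is a set $D_k^\tau$ of packets outside $Z_k$ that contains all packets demanded by $k$. The layer-$\tau$ pieces of $D_k^\tau$ are determined by the cache of $k$ and the messages $X_J^\tau$ with $J\subseteq Z_k\cup D_k^\tau$.
\item[(D2)] The broadcast is at least as long as the messages that involve packets outside the cache of $k$, i.e., $RF\ge\sum_\tau\sum_{J\not\subseteq Z_k}\ell_J^\tau$.
\end{enumerate}
\end{definition}

This is the structure of composite coding \cite{Arb}, including time sharing and the enhancement in \cite{Liu}. It contains XOR cooperative delivery, multicasting of commonly requested bits, successive decoding of overheard XORs, MDS codes on partial cliques \cite{BK}, and local coloring \cite{SDL}. It does not contain general interference alignment.

Let $R_X^*$ and $R_C^*$ be the infima of $\E[R]$ over all allocations, with XOR cooperative and composite deliveries respectively. Then $R_C^*\le R_X^*$. Asymptotic statements concern sequences of systems with $K\to\infty$, in which $N,M,F,\bm p$ may depend on $K$. We use the conditions
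\[
\text{(C1) }\rho\ln K=o(F),\qquad\text{(C2) }\ln(2\rho)=o(\Lambda),\qquad\text{(C3) }\rho\ln(2\rho)\,\Lambda=o(K).
\]
Roughly, (C2) makes the attainable coding gain large, and (C3) keeps it below the ideal gain $KM/N$.

\subsection{Related Work}

The lower bound of \cite{YTC} for XOR cooperative delivery is
\begin{equation}\label{eq:old}
\E[R]\ge\sum_ip_i\frac{1-q_i}{q_i}\big(1-(1-q_i)^K\big).
\end{equation}
For large $K$, minimizing it led them to the \emph{square-root allocation} $q_i=\min\{1,\sqrt{p_i/\nu}\}$, with $\nu$ fixed by the memory. For $F\to\infty$, caching a set of popular files evenly and dropping the others is optimal up to constant multiplicative and additive gaps \cite{ZLW}; see also \cite{Ji}.

Shanmugam \emph{et al.} \cite{Shan} showed that, with equal caching probabilities, a clique cover needs $F$ of order at least $(g/K)(N/M)^{g-1}$ to obtain gain $4g/3$. They also gave a scheme that approaches this bound. Finite-length heuristics appear in \cite{WTP,YTC}, and the case $F=1$ is studied in \cite{SLB}. The placements in \cite{Jin,CSD} correlate the cached positions across files and lie outside our family.

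Some of our tools come from earlier work. Theorem \ref{thm:xor} is a weighted first-moment count of cliques in the spirit of \cite{Shan}, where cover sets are also shrunk at random as in our Appendix \ref{app:mbd}. The proof of Theorem \ref{thm:sgd} follows Bollob\'as's method for coloring random graphs \cite{Bol}, which was extended to block models in \cite{MPST}. For one symbol per user, the order of the best scalar linear code on a random graph is given in \cite{GRW}.

\section{Lower Bounds on the Delivery Rate}\label{sec:lb}

Given an allocation and a number $c_*>0$, define the \emph{weight} of file $i$ as
\[
c_i=\min\{\ln(1/q_i),\,c_*\}.
\]
A bit $b$ of file $i$, and any demand for it, has weight $c_b=c_i$. A uniform set of $q_iF$ bits contains $j$ given bits with probability at most $q_i^j$. Hence, for every set $A$ of bits,
\begin{equation}\label{eq:prod}
\mathbb P(A\subseteq Z_k)\le e^{-c(A)},\qquad c(A)=\sum_{b\in A}c_b .
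\end{equation}

\begin{theorem}\label{thm:xor}
For all system parameters, every allocation, every $c_*>0$ and every XOR cooperative delivery,
\[
\E[R]\ge\frac{K}{\Lambda+c_*}\sum_ip_i(1-q_i)c_i-\frac2F .
\]
\end{theorem}
\begin{proof}
Fix $\bm d$. Call a clique \emph{heavy} if its total weight $w$ exceeds $\Lambda+c_*$. A heavy clique has size $j\ge2$, and its bits are distinct. There are at most $(KF)^j/j!$ ways to choose $j$ users and one requested bit for each. By \eqref{eq:prod}, a choice of weight $w>\Lambda+c_*$ forms a clique with probability at most
\[
e^{-(j-1)w}\le e^{-j(w-c_*)}\le(KF)^{-j},
\]
where we used $w\le jc_*$. The expected number of demands lying in heavy cliques is therefore at most $\sum_{j\ge2}j/j!<2$.

Every other demand is sent in a clique of weight at most $\Lambda+c_*$. Thus
\[
(\Lambda+c_*)F\,\E[R\mid\bm d]\ge F\sum_k(1-q_{d_k})c_{d_k}-2c_* .
\]
Averaging over $\bm d$ completes the proof.
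\end{proof}

For example, let $K=1000$, $F=10^4$ and all $q_i=0.1$. The bound \eqref{eq:old} is below $9$, while Theorem \ref{thm:xor} with $c_*=\ln10$ gives more than $112$.

A composite delivery is not confined to cliques, because a user can decode an unwanted packet and then use it as side information. The next theorem shows that this brings no first-order advantage apart from sharing repeated requests.

\begin{theorem}\label{thm:comp}
Let $K\to\infty$ with $\Lambda=o(K)$ and $c_*=o(\Lambda)$. For every allocation and every composite delivery,
\[
\E[R]\ge\frac{1-o(1)}{\Lambda}\sum_i\big(1-(1-p_i)^K\big)(1-q_i)c_i-o\Big(\frac K\Lambda\Big).
\]
\end{theorem}

The proof is in Appendix \ref{app:comp}. The weight of a packet that many users decode is divided among those users. A packet that few users decode must be cached by almost all users of any widely used message containing it. These two facts again limit each unit of transmission to weight about $\Lambda$.

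The bounds suggest two principles:
\begin{enumerate}
\item[P1.] The placement should minimize the expected weight of the missing bits, i.e., $\Phi(\bm q)$.
\item[P2.] The delivery should send a bit of file $i$ in a clique of size about $\Lambda/\ln(1/q_i)$.
\end{enumerate}

\section{The Placement Strategy}\label{sec:place}

\begin{lemma}\label{lem:phi}
The function $\phi$ is decreasing and strictly convex on $(0,1]$. For $x\ge0$,
\[
\phi(e^{-x}q)\le\phi(q)+2x,\qquad\HH(\bm p,(1+x)M)\ge\HH(\bm p,M)-2x .
\]
\end{lemma}
\begin{proof}
We have $\phi'(q)=\ln q+1-1/q\le0$ and $\phi''(q)=1/q+1/q^2>0$. The first inequality follows from $-q\phi'(q)=1-q+q\ln(1/q)\le2$. For the second, divide a minimizer for memory $(1+x)M$ by $1+x$.
\end{proof}

\begin{theorem}\label{thm:place}
The minimum defining $\HH(\bm p,M)$ is attained exactly at
\begin{equation}\label{eq:opt}
q_i^*=\frac1{W\!\left(e^{1+\nu/p_i}\right)},
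\end{equation}
where $W$ is the inverse of $y\mapsto ye^y$ on $(0,\infty)$, and $\nu>0$ is determined by $\sum_iq_i^*=M$. Moreover,
\begin{equation}\label{eq:ent}
H_M-\frac2e\le\HH(\bm p,M)\le H_M,\qquad H_M=\sum_ip_i\ln^+\frac1{Mp_i}.
\end{equation}
If all $p_i\le1/M$, then $H_M=H(\bm p)-\ln M$.
\end{theorem}
\begin{proof}
The unique minimizer of $p_i\phi(q)+\nu q$ satisfies $1/q+\ln(1/q)=1+\nu/p_i$, which is \eqref{eq:opt}. As $\nu$ runs from $0$ to $\infty$, the sum $\sum_iq_i^*$ decreases continuously from $N$ to $0$. At the value where it equals $M$, the vector $\bm q^*$ is the unique constrained minimizer.

The choice $q_i=\min\{1,Mp_i\}$ gives the upper bound in \eqref{eq:ent}. For the lower bound, let $I=\{i:Mp_i<1\}$ and $P=\sum_{i\in I}p_i$. Using $q\ln(1/q)\le1/e$ and then the log-sum inequality, every feasible $\bm q$ satisfies
\[
\Phi(\bm q)\ge H_M+\sum_{i\in I}p_i\ln\frac{p_i}{q_i/M}-\frac1e\ge H_M+P\ln P-\frac1e\ge H_M-\frac2e.\qedhere
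\]
\end{proof}

The vector \eqref{eq:opt} does not depend on $K$ or $F$. It drops no file, and $q_i^*\sim p_i/\nu$ as $p_i/\nu\to0$. For delivery we modify it slightly.

\begin{definition}
Let $0<\delta<1/4$. An allocation is \emph{$\delta$-regular} if every file with $q_i<1$ satisfies $\delta/\rho\le q_i\le1-\delta$ and $p_i\le1/(\delta M)$.
\end{definition}

Our placement is
\begin{equation}\label{eq:reg}
\tilde q_i=\begin{cases}1,&p_i>1/(\delta M),\\[2pt] \dfrac1F\Big\lceil F\max\{(1-3\delta)q_i^*,\ \delta/\rho\}\Big\rceil,&\text{otherwise.}\end{cases}
\end{equation}
Suppose $\rho/F\le\delta$, which holds eventually under (C1). The memory used is at most $\delta M+(1-3\delta)M+\delta M+N/F\le M$, and $\tilde{\bm q}$ is $\delta$-regular. By Lemma \ref{lem:phi},
\begin{equation}\label{eq:regcost}
\Phi(\tilde{\bm q})\le\HH(\bm p,M)+2\ln\frac1{1-3\delta}.
\end{equation}

\section{Delivery Strategies}\label{sec:del}

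Fix a $\delta$-regular allocation and $0<\eps<1/4$. The \emph{level} of a file with $q_i<1$ is the least multiple $\lambda$ of $\eps$ with $\lambda\ge\ln(1/q_i)$. A user has the level of its requested file. Users requesting a file with $q_i=1$ need no delivery.

\subsection{Set Centered Greedy Delivery}

Algorithm \ref{alg:sgd} is the set centered greedy delivery (SGD) of \cite{YTC}. It does not use the levels, which enter only its analysis.

\begin{algorithm}[htb]
\caption{Set Centered Greedy Delivery \cite{YTC}}\label{alg:sgd}
\begin{algorithmic}[1]
\For{each nonempty set $S$ of users, in order of decreasing size}
\While{every $k\in S$ has an unsent demand whose bit is cached by all of $S\setminus\{k\}$}
\State Send the XOR of one such bit for each $k\in S$.
\EndWhile
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:sgd}
Assume (C1)--(C3) and $\rho\Lambda=K^{o(1)}$. For fixed $\delta$ and any $\delta$-regular allocation, SGD achieves
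\[
\E[R]\le\frac K\Lambda\big((1+o(1))\Phi(\bm q)+o(1)\big).
\]
\end{theorem}
The proof is in Appendix \ref{app:sgd}.

\subsection{Matching Based Delivery}

SGD visits exponentially many sets. When $F$ is superpolynomial in $K$, it suffices to draw the sets at random and let each user assign its own bits to them. This gives Algorithm \ref{alg:mbd}.

\begin{algorithm}[htb]
\caption{Matching Based Delivery}\label{alg:mbd}
\begin{algorithmic}[1]
\For{each level $\lambda$ having $K_\lambda\ge1$ users}
\State Add $\lceil32\Lambda e^\lambda/\eps^2\rceil$ dummy users, which cache everything and demand nothing. Let $K'_\lambda$ be the total number.
\State Put $g=\big\lfloor\frac{(1-\eps)\ln F}{\lambda+3\eps}\big\rfloor$ and $m=\big\lceil(1+\eps)(1-e^{-\lambda})FK'_\lambda/g\big\rceil$.
\State Draw $m$ independent uniform $g$-subsets $S_1,\dots,S_m$ of these users.
\For{each real user $k$ of level $\lambda$}
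\State Join a bit demanded by $k$ to the index $j$ if $k\in S_j$ and all of $S_j\setminus\{k\}$ cache that bit.
\State Find a maximum matching in this bipartite graph.
\EndFor
\State For each $j$, send the XOR of the bits matched to $j$.
\EndFor
\State Send every unmatched demand uncoded.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:mbd}
Assume (C1)--(C3) and $\ln F/\ln K\to\infty$. For fixed $\delta,\eps$ and any $\delta$-regular allocation, Algorithm \ref{alg:mbd} is an XOR cooperative delivery that runs in time polynomial in $KF$. For all large $K$, it achieves
\[
\E[R]\le\frac K\Lambda\big((1+3\eps)\Phi(\bm q)+10\eps\big).
\]
\end{theorem}
The proof is in Appendix \ref{app:mbd}. The algorithm never combines different levels. Thus cooperation between levels has no first-order value in this range.

\subsection{The Optimal Rate-Memory Tradeoff}

\begin{theorem}\label{thm:main}
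Under (C1)--(C3), for arbitrary popularity,
\[
R_X^*=\frac K{\ln(KF)}\Big((1+o(1))\HH(\bm p,M)+o(1)\Big).
\]
If also $K=o(M)$, the same formula holds for $R_C^*$.
\end{theorem}
\begin{proof}
Fix $\delta$ and take $c_*=\ln(\rho/\delta)$, which is $o(\Lambda)$ by (C2). Given any allocation, put $q_i'=\max\{q_i,\delta/\rho\}$. Then $(1-q_i)c_i\ge\phi(q_i')$ and $\sum_iq_i'\le(1+\delta)M$. Theorem \ref{thm:xor} and Lemma \ref{lem:phi} give
\[
R_X^*\ge\frac{K(\HH(\bm p,M)-2\delta)}{\Lambda+c_*}-\frac2F ,
\]
and the last term is $o(K/\Lambda)$ by (C3).

For $R_C^*$, also raise $q_i'$ to $1$ for the files with $p_i>1/(\delta M)$. Then $\sum_iq_i'\le(1+2\delta)M$. Every other file satisfies
\[
1-(1-p_i)^K\ge Kp_i\Big(1-\frac K{\delta M}\Big)=(1-o(1))Kp_i .
\]
So Theorem \ref{thm:comp} and Lemma \ref{lem:phi} give $R_C^*\ge(K/\Lambda)\big((1-o(1))\HH(\bm p,M)-4\delta-o(1)\big)$.

For achievability, use $\tilde{\bm q}$ and \eqref{eq:regcost}. Every subsequence has a further subsequence on which $\ln F/\ln K$ either tends to infinity or is bounded. In the first case Theorem \ref{thm:mbd} applies. In the second, $\Lambda=O(\ln K)$ and (C2) give $\rho\Lambda=K^{o(1)}$, so Theorem \ref{thm:sgd} applies. Since $\delta$ and $\eps$ can be arbitrarily small and $R_C^*\le R_X^*$, the result follows.
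\end{proof}

Combining this with \eqref{eq:ent} gives the entropy form of the law.

\begin{corollary}
Assume (C1)--(C3), $\max_ip_i\le1/M$ and $H(\bm p)-\ln M\to\infty$. Then
\[
R_X^*=(1+o(1))\,K\,\frac{H(\bm p)-\ln M}{\ln(KF)},
\]
and the same holds for $R_C^*$ if $K=o(M)$.
\end{corollary}

In this range, a gain $G=K/R_X^*$ corresponds to $KF=(e^{H(\bm p)}/M)^{(1+o(1))G}$. The library size $N$ in the file size requirement of \cite{Shan} is thus replaced by $e^{H(\bm p)}$.

\section{Comparison with Known Placements}\label{sec:cmp}

For $F\to\infty$, one group of evenly cached files is enough for order optimality \cite{ZLW}. For subexponential $F$, no fixed number of groups is enough within our families.

\begin{corollary}
Fix integers $D\ge1$ and $\beta\ge4$. Let $M$ be an integer, and let $K\to\infty$ with $K=o(M)$, $\ln K=o(F)$ and $\ln F=o(K)$. There are a fixed ratio $N/M$, with $\ln(N/M)=\Theta(\beta^D)$, and a popularity such that the following hold under every composite delivery.
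\begin{enumerate}
\item Every allocation with at most $D$ distinct nonzero values has $\E[R]\ge\big(\frac{\beta}{36(D+1)}-o(1)\big)R_X^*$.
\item For $D=1$, the square-root allocation, rounded down to multiples of $1/F$, has $\E[R]\ge\big(\frac\beta{144}-o(1)\big)R_X^*$.
\end{enumerate}
\end{corollary}
\begin{proof}
For $j=0,\dots,D$, let class $j$ consist of $2^{\beta^j+1}M$ equally popular files, of total probability $w_j$ proportional to $\beta^{-j}$. Then $\beta^{-j}/2\le w_j\le\beta^{-j}$. Giving memory $M/2^{j+1}$ to class $j$ shows that
\[
\HH(\bm p,M)\le\sum_jw_j(\beta^j+j+2)\ln2\le3(D+1).
\]
Theorem \ref{thm:main} therefore gives $R_X^*\le(3(D+1)+o(1))K/\Lambda$. We apply Theorem \ref{thm:comp} with $c_*=\beta^{D+1}$. Since $K\max_ip_i\to0$, it remains to bound $\sum_ip_i(1-q_i)c_i$ from below.

1) By the memory constraint, at least half of class $j$ has $q_i\le2^{-\beta^j}$. One of the $D+1$ disjoint intervals $(2^{-\beta^{j+1}},2^{-\beta^j}]$ contains no value of the allocation. For that $j$, at least half of the class has $q_i\le2^{-\beta^{j+1}}$. These files contribute at least $(w_j/4)\beta^{j+1}\ln2\ge\beta/12$.

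2) A file of class $0$ is $\beta2^{\beta-1}$ times as popular as one of class $1$, and the latter has $q_i\le2^{-\beta-1}$. So class $0$ has $q_i\le\sqrt\beta\,2^{-\beta/2}\le2^{-\beta/4}$. It contributes at least $(\beta\ln2)/16\ge\beta/24$.
\end{proof}

\section{Conclusions}\label{sec:con}

Under (C1)--(C3), we determined the first-order rate-memory tradeoff of cache allocation placement with XOR cooperative delivery for arbitrary popularity. A missing bit cached with probability $q$ has weight $\ln(1/q)$, and one transmission carries weight about $\ln(KF)$. The optimal placement therefore minimizes a quantity close to a cross entropy. When $K=o(M)$, composite coding does not improve the first-order rate. We leave open whether arbitrary codes can improve it, and whether it can be attained in polynomial time when $F$ is polynomial in $K$.

\appendices
\section{Proof of Theorem \ref{thm:comp}}\label{app:comp}

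Fix $0<\eps\le1/10$ and put $m=\lceil1/\eps\rceil$. Choose $0<\eta\le\eps$ whose binary entropy satisfies $h(\eta)\le\eps^2$. Condition on $\bm d$. The \emph{owner} of a packet of a requested file is the first user requesting that file. Call such a packet \emph{eligible} if its weight is at least $\eps$. For a set $A$ of packets, let $f(A)$ be the fraction of the $K$ users that cache all of $A$.

\begin{lemma}\label{lem:good}
With probability $1-o(1)$, uniformly in $\bm d$ and $\bm q$, the following hold.
\begin{enumerate}
\item[(a)] Let $S$ be any set of $s\ge1$ users. Let $A$ be any set of $j\le s$ eligible packets, each cached by at least $(1-\eta)s$ users of $S$. If exactly $v$ users of $S$ own a packet of $A$, then
\[
(1-2\eps)\,c(A)\le\frac{j\Lambda+(s-v)\ln K}{s}+\eps\Lambda .
\]
\item[(b)] Every set $A$ of at most $n_0=\lceil\eps^{-1}\ln(1/\eps)\rceil$ eligible packets has $f(A)\le e^{-c(A)}+\eps/4$.
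\end{enumerate}
\end{lemma}
\begin{proof}
(a) Fix $S$ and $A$. For each packet, there are at most $e^{sh(\eta)}$ ways to exempt $\lfloor\eta s\rfloor$ users from caching it. By \eqref{eq:prod}, the caching condition has probability at most
\[
e^{jsh(\eta)-(1-\eta)s\,c(A)}\le e^{-(1-2\eps)s\,c(A)},
\]
since $jh(\eta)\le j\eps^2\le\eps c(A)$. For given $(s,j,v)$, there are at most $(KF)^j2^jK^{s-v}$ choices of $(A,S)$. So the probability of a violation is at most $\sum_{s\ge1}(s+1)^22^se^{-\eps s\Lambda}=o(1)$.

(b) By \eqref{eq:prod} and Hoeffding's inequality, the probability of a violation is at most $(KF+1)^{n_0}e^{-\eps^2K/8}$. This is $o(1)$ because $\Lambda=o(K)$.
\end{proof}

Assume (a) and (b) from now on. Let $B$ be the set of eligible packets not cached by their owners. Consider one layer of a composite delivery and omit the superscript $\tau$.

\emph{Step 1: Assigning packets to messages.} Let $A\subseteq D_k$ and fix the contents of everything except this layer of $A$. By (D1), the remaining pieces are determined by the usable messages that meet $A$. Counting values gives
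\begin{equation}\label{eq:hall}
\sum_{b\in A}r_b\le\sum_{J\subseteq Z_k\cup D_k,\ J\cap A\ne\emptyset}\ell_J .
\end{equation}
The rest of the proof uses only \eqref{eq:hall} and (D2), which are also the inequalities defining the vanishing-error composite coding region \cite{Arb}.

By the max-flow min-cut theorem, there are numbers $x_{k,b,J}\ge0$, for $b\in D_k$, with
\[
\sum_Jx_{k,b,J}=r_b,\qquad\sum_bx_{k,b,J}\le\ell_J ,
\]
such that $x_{k,b,J}>0$ implies $b\in J\subseteq Z_k\cup D_k$.

For $b\in B$, let $\sigma_b$ be the number of users $k$ with $b\in D_k$. The owner is one of them. Divide the weight $c_b$ among these users by
\[
y_{k,b}=\begin{cases}c_b\,\mathbf 1\{k\text{ owns }b\},&\sigma_b\le m^2,\\ c_b/\sigma_b,&\sigma_b>m^2.\end{cases}
\]
Fix $J$. For each user $k$ having some $b\in B$ with $x_{k,b,J}\,y_{k,b}>0$, choose such a $b$ with the largest $y_{k,b}$. Let $P_J$ be the set of chosen pairs $(k,b)$, and let $Y_J$ be the sum of their values $y_{k,b}$. Then
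\begin{equation}\label{eq:charge}
\sum_{b\in B}r_bc_b=\sum_J\sum_{k}\sum_{b\in B\cap D_k}x_{k,b,J}\,y_{k,b}\le\sum_J\ell_JY_J .
\end{equation}

The set $P_J$ has three properties. Its users are distinct. Its pairs containing a given packet $b$ have total weight at most $c_b$. Each packet $b$ occurring in it is cached by all but at most $\sigma_b$ of its users, because each of these users has $J\subseteq Z_k\cup D_k$.

\emph{Step 2: Bounding $Y_J$.} Consider any nonempty $P\subseteq P_J$, with $s$ pairs. Let $A(P)$ be the set of packets occurring in $P$ with $\sigma_b\le\eta s$. Part (a) applies to $A(P)$ and the users of $P$.

The pairs of $P$ whose packets are outside $A(P)$ have total weight at most $E_0=c_*m^2/\eta$, which is $o(\Lambda)$. Indeed, if $s<m^2/\eta$, all of $P$ weighs at most $E_0$. Otherwise these packets have $\sigma_b>\eta s\ge m^2$, so each of their pairs weighs at most $c_*/(\eta s)$.

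Now split $P_J$ into two parts. Let $P'$ consist of the pairs whose packet has $\sigma_b>m^2$ and occurs in fewer than $m$ pairs of $P_J$. Let $P''$ be the rest. An empty part has weight zero.

A packet $b$ contributes at most $c_b/m\le\eps c_b$ to $P'$. By (a), $(1-2\eps)c(A(P'))\le(2+\eps)\Lambda$. So $P'$ weighs at most
\[
E_0+\frac{\eps(2+\eps)}{1-2\eps}\Lambda .
\]

For $P''$, put $s=|P''|$. Suppose $A(P'')$ has $j_1$ packets with $\sigma_b\le m^2$ and $j_2$ other packets. Each of the former is paired with its owner, so $v\ge j_1$ in (a). Each of the latter occurs at least $m$ times, so $j_2\le\eps s$. As $\ln K\le\Lambda$,
\[
(j_1+j_2)\Lambda+(s-v)\ln K\le(1+\eps)s\Lambda .
\]
Hence $P''$ weighs at most $E_0+\frac{1+2\eps}{1-2\eps}\Lambda$. Adding the two parts gives, for all large $K$,
\begin{equation}\label{eq:YJ}
Y_J\le(1+9\eps)\Lambda .
\end{equation}

\emph{Step 3: Messages known from the caches.} We claim that, for all large $K$ and every $J$,
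\begin{equation}\label{eq:YJf}
Y_J\le\frac{1+9\eps}{1-2\eps}\,\Lambda\,(1-f(J)).
\end{equation}
We may assume $Y_J>0$. If $c(J\cap B)\ge\ln(1/\eps)$, some at most $n_0$ packets of $J\cap B$ already have this much weight. Then (b) gives $f(J)\le2\eps$, and \eqref{eq:YJ} applies. Otherwise $Y_J\le c(J\cap B)<\ln(1/\eps)$. Applying (b) to one packet of $J\cap B$ gives $1-f(J)\ge1-e^{-\eps}-\eps/4\ge\eps/4$, and \eqref{eq:YJf} follows since $\Lambda\to\infty$.

Averaging (D2) over the users gives $RF\ge\sum_\tau\sum_J\ell_J^\tau(1-f(J))$. Sum \eqref{eq:charge} over the layers and use \eqref{eq:YJf} to get
\[
\frac{1+9\eps}{1-2\eps}\,\Lambda R\ \ge\ \frac{c(B)}F\ \ge\sum_{i\text{ requested}}(1-q_i)c_i-\eps K .
\]
The quantity $c(B)$ depends only on $\bm d$, and the first inequality holds with conditional probability $1-o(1)$. File $i$ is requested with probability $1-(1-p_i)^K$. Taking expectations and then letting $\eps\to0$ proves the theorem.\qed

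\section{Proof of Theorem \ref{thm:sgd}}\label{app:sgd}

Here and in Appendix \ref{app:mbd}, implied constants may depend on the fixed $\delta$ and $\eps$. Every level satisfies $\eps\le\lambda\le\ln(\rho/\delta)+\eps=o(\Lambda)$. We first pass to independent caching indicators.

\begin{lemma}\label{lem:thin}
Assume (C1) and fix $\bm d$. There are independent Bernoulli variables $\xi_{k,b}$, indexed by users $k$ and bits $b$ of requested files with $q_i<1$, with these properties. A variable belonging to a file of level $\lambda$ has mean $e^{-\lambda-\eps}$. The pairs $(Z_k,(\xi_{k,b})_b)$ are independent over $k$. With probability $1-o(K^{-2})$, $\xi_{k,b}=1$ implies $b\in Z_k$ for all $k,b$.
\end{lemma}
\begin{proof}
Give each pair $(k,b)$ an independent uniform label in $[0,1]$. Let $k$ cache the $q_iF$ bits of file $i$ with the smallest labels. Put $\xi_{k,b}=1$ if the label is at most $e^{-\lambda-\eps}$, which is at most $e^{-\eps}q_i$. By the Chernoff bound, the implication fails for a given user and file with probability $e^{-\Omega(q_iF)}$. There are at most $K^2$ such pairs, and $q_iF/\ln K\ge\delta F/(\rho\ln K)\to\infty$.
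\end{proof}

\emph{Step 1: Groups with distinct requests.} A file with $q_i<1$ has $Kp_i\le K/(\delta M)\le\rho/\delta$. A binomial variable $X$ satisfies $\mathbb P(X\ge x)\le2^{-x}$ for $x\ge6\E X$. Apply this, for each user, to the number of other users with the same request. With probability at least $1-K^{-2}$, no file with $q_i<1$ has more than $1+6\rho/\delta+3\log_2K$ requests.

Fix such a $\bm d$. The users with demands can be divided into at most $G=K^{o(1)}$ groups, each having a single level and distinct requests. Put
\[
K_1=\Big\lceil\frac K{G\Lambda^2}\Big\rceil,\qquad F_1=\Big\lceil\frac F{\Lambda^2}\Big\rceil,\qquad g_\lambda=\Big\lfloor\frac{(1-\eps)\Lambda}{\lambda+\eps}\Big\rfloor .
\]
Uniformly in $\lambda$, we have $g_\lambda\to\infty$, $g_\lambda=K^{o(1)}$ and $\lambda=o(\ln K)$.

\emph{Step 2: Every large selection contains a clique.} Fix a group of level $\lambda$, and write $g=g_\lambda$ and $a=\lambda+\eps$. Select $K_1$ of its users, and $F_1$ bits of the requested file of each. A \emph{candidate} consists of $g$ selected users and one selected bit for each. It \emph{succeeds} if $\xi_{k,b}=1$ for each of its users $k$ and each bit $b$ of its other users.

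Let $\mu$ be the expected number of successful candidates. Let $\bar\Delta$ be the sum of the joint success probabilities over ordered pairs of candidates sharing a variable, including equal pairs. Janson's inequality \cite[Theorem 2.14]{JLR} states that no candidate succeeds with probability at most $\exp(-\mu^2/(2\bar\Delta))$.

If two candidates share $i$ users and use the same bit for $j$ of them, they share $j(i-1)$ variables. The fraction of pairs with this overlap is at most $(2g^2/K_1)^iF_1^{-j}$. With $\kappa=\ln(K_1/(2g^2))=(1-o(1))\ln K$, we obtain
\[
\frac{\bar\Delta}{\mu^2}\le\sum_{i=2}^g\sum_{j=1}^ie^{-E(i,j)},\qquad E(i,j)=i\kappa+j\ln F_1-j(i-1)a .
\]
The function $E$ is linear in $j$. Also, $E(i,1)$ increases in $i$ because $\kappa>a$, and $E(i,i)$ is concave in $i$. So the minimum occurs at $(2,1)$, $(2,2)$ or $(g,g)$. Since $\kappa+\ln F_1=(1-o(1))\Lambda$ and $ga\le(1-\eps)\Lambda$, for large $K$ we have $E(g,g)\ge g\eps\Lambda/2\ge2\Lambda$. All three values are therefore at least $2\kappa+\ln F_1-2a$, which gives
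\[
\frac{\mu^2}{\bar\Delta}\ge\frac{K_1^2F_1e^{-2a}}{4g^6}=K^{2-o(1)}F .
\]
There are at most $G2^{KF}$ selections in all. So, with probability $1-o(K^{-2})$, every selection has a successful candidate.

\emph{Step 3: The rate.} Assume this event and the event in Lemma \ref{lem:thin}. After SGD has visited all sets of size $g_\lambda$, no clique of that size remains among the unsent demands. Hence, at that time, fewer than $K_1$ users in each group of level $\lambda$ have $F_1$ or more unsent demands. Summing over the groups, all but at most $GK_1F+KF/\Lambda^2=o(KF/\Lambda)$ demands are sent in cliques of size at least $g_\lambda$, where $\lambda$ is the level of the demand.

Charge $1/j$ to each demand sent in a clique of size $j$. The charges sum to $RF$. Since $\lambda+\eps\le\ln(1/q_i)+2\eps$ for a file $i$ of level $\lambda$,
\[
R\le\frac{1+o(1)}{(1-\eps)\Lambda}\sum_k\big(\phi(q_{d_k})+2\eps\big)+o\Big(\frac K\Lambda\Big).
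\]
The exceptional events have probability $O(K^{-2})$, and $R\le K$ always. Taking expectations and then letting $\eps\to0$ proves the theorem.\qed

\section{Proof of Theorem \ref{thm:mbd}}\label{app:mbd}

The demands matched to one index form a clique. By (C3), each level has $O(K)$ users including dummies, and there are $O(\ln2\rho)$ levels. So the running time is polynomial in $KF$. Also $\ln F=(1-o(1))\Lambda$, and $g\to\infty$ uniformly over the levels by (C2).

\emph{Step 1: Unmatched demands.} Fix $\bm d$, a real user $k$ of level $\lambda$, and its cache. It has $n_k$ demands, where $\delta F\le n_k\le(1-e^{-\lambda})F$. The number of drawn sets containing $k$ is binomial with mean at least $(1+\eps)n_k$. It is thus at least $n_k$ with probability $1-e^{-\Omega(F)}$. Condition on which sets contain $k$, assume there are enough, and keep the first $n_k$. After removing $k$, they are independent uniform $(g-1)$-subsets of the other $n=K'_\lambda-1$ users.

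Put $u=e^{-\lambda-\eps}$ and $t=\lceil e^{-\eps}un\rceil$. The dummy users ensure $un\ge16\Lambda/\eps^2$. Extend the variables of Lemma \ref{lem:thin} independently to the dummy users. For a bit $b$ demanded by $k$, let $T_b$ be the set of those $n$ users $l$ with $\xi_{l,b}=1$.

Call $b$ \emph{bad} if $|T_b|<t$. Since $1-e^{-\eps}\ge\eps/2$, this has probability at most $e^{-\eps^2un/8}\le K^{-2}$. Let $T_b'$ be a uniform $t$-subset of $T_b$ if $b$ is not bad, and a uniform $t$-superset of $T_b$ otherwise. By symmetry, the $T_b'$ are independent uniform $t$-sets.

Form an auxiliary graph that joins $b$ to a retained index $j$ when $S_j\setminus\{k\}\subseteq T_b'$. Each of its $2n_k$ vertices has a binomial degree with parameters $n_k$ and
\[
\pi=\binom t{g-1}\Big/\binom n{g-1}\ge\Big(\frac{t-g}n\Big)^g\ge e^{-(\lambda+3\eps)g}\ge F^{\eps-1}.
\]
Here we used $g\le\Lambda/\eps\le\eps t/2$, which gives $t-g\ge e^{-\eps}t$. The mean degree $\Delta=n_k\pi$ is at least $\delta F^\eps$, and so exceeds $K^4$ for large $K$.

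Delete edges at each vertex until its degree is at most $\lceil\Delta\rceil$. Each degree has variance at most $\Delta$, so at most $2n_k\sqrt\Delta$ edges are deleted in expectation. By K\H{o}nig's edge coloring theorem, the remaining bipartite graph is a union of $\lceil\Delta\rceil$ matchings. The largest has expected size at least
\[
\frac{n_k\Delta-2n_k\sqrt\Delta}{\Delta+1}\ge n_k\Big(1-\frac3{\sqrt\Delta}\Big).
\]
On the event of Lemma \ref{lem:thin}, its edges at bits that are not bad are edges of the graph used by the algorithm. So user $k$ has $O(F/K^2)$ unmatched demands in expectation. All uncoded transmissions together contribute $O(1/K)$ to $\E[R]$.

\emph{Step 2: Coded transmissions.} Level $\lambda$ contributes at most
\[
\frac mF\le(1+o(1))\frac{1+\eps}{1-\eps}\cdot\frac{K'_\lambda(1-e^{-\lambda})(\lambda+3\eps)}{\Lambda}+\frac1F .
\]
By Lemma \ref{lem:phi}, $(1-e^{-\lambda})(\lambda+3\eps)\le\phi(q_i)+5\eps$ for every file $i$ of level $\lambda$. The dummy users and the terms $1/F$ contribute
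\[
O\Big(\sum_\lambda(\lambda+1)e^\lambda\Big)=O(\rho\ln2\rho)=o(K/\Lambda)
\]
by (C3). Therefore
\[
\E[R]\le(1+o(1))\frac{1+\eps}{1-\eps}\cdot\frac K\Lambda\big(\Phi(\bm q)+5\eps\big)+o\Big(\frac K\Lambda\Big).
\]
As $\eps<1/4$, this implies the stated bound for all large $K$.\qed

\end{document}
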